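\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cw}{C_{\mathrm W}}
\newcommand{\Cb}{C_{\mathrm b}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bff}{\mathbf f}
\newcommand{\bp}{\mathbf p}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\title{The $n^4$ Depth Scale for Jacobians of Saturating\\ Pre-activation ResNets in Continuous Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pre-activation residual network with a saturating activation, the infinite-width kernel equation predicts that the squared distance between infinitesimally close inputs grows like $e^{c\sqrt T}$ in the residual time $T$.
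We determine how long this law survives at width $n$ and what replaces it.
We work at Gaussian initialization, in the continuous-depth limit, with smooth odd increasing activations that saturate exponentially fast, such as $\tanh$ and $\operatorname{erf}$. All limits are in probability.
Let $\Lambda_T$ be the logarithm of the mean squared singular value of the Jacobian.
As $n\to\infty$ with $T$ at least a power of $n$, the predicted value of $\Lambda_T$ is correct to leading order for $T\ll n^4$, and at $T\asymp n^4$ the ratio $\Lambda_T/n^2$ follows a universal crossover function.
Uniformly in $n\ge3$ and $T$, we prove $\Lambda_T=O_p(n^2\log^2(e+T/n^4))$.
At each fixed $n\ge3$ we obtain the exact law $\Lambda_T\sim\pi^{-1}n(n-1)\log T\log\log T$, which depends on neither the activation nor the variances.
The slowdown is caused by the memory that the skip connection gives to individual neurons.
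\end{abstract}

\section{Introduction}

Finite-width theories of deep networks expand around the infinite-width kernel~\cite{yaida,ryh}, and a basic question is at what depth the leading term stops describing the network.
For critical MLPs the relevant depth is of order $n$~\cite{ryh,hn}.
The same proportional regime has been studied for ReLU ResNets and for shaped activations~\cite{lnr1,lnr2}, while at fixed residual time the width and depth limits of a ResNet commute~\cite{hy}.
Recent work computes finite-width Lyapunov exponents of MLPs~\cite{ksk,caesar} and finds the depth scale $\sqrt n$ for linear recurrences~\cite{seleznova}.

Kawase and Ota~\cite{ko} observed that the kernel of a pre-activation ResNet is not a closed set of variables at order $1/n$.
The skip connection carries each neuron's value from block to block, and they attribute the percent-level errors of a kernel-only covariance equation for $\tanh$ to this \emph{same-neuron memory}.
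Their expansion is made at fixed residual time $T$, and they leave open the problem of finding a coupled scaling $T=T(n)$.

We solve this problem for the kernel of infinitesimally close inputs, that is, for the input--output Jacobian.
Here mean-field theory predicts the stretched-exponential gradient explosion $e^{c\sqrt T}$.
It was found by Yang and Schoenholz~\cite{ys} for a related block, and by Doshi, He, and Gromov~\cite{dhg} for the present block with $\operatorname{erf}$.
We show that same-neuron memory becomes a leading effect at $T\asymp n^4$ and then destroys this law.

\subsection{Setup and Notation}

The block is $\phi^{\ell+1}=\phi^\ell+\varepsilon(W^\ell\sigma(\phi^\ell)+b^\ell)$, with independent $W^\ell_{ij}\sim\mathcal N(0,\Cw/n)$ and $b_i^\ell\sim\mathcal N(0,\Cb)$.
We study its continuous-depth limit $t=\varepsilon^2\ell$, $\varepsilon\to0$~\cite{hayou}, together with the Jacobian $J_t=\partial\phi(t)/\partial\phi(0)$:
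\begin{equation}
 d\phi=\sqrt{\tfrac{\Cw}{n}}\,dW\,\sigma(\phi)+\sqrt{\Cb}\,dW_0,\qquad
 dJ=\sqrt{\tfrac{\Cw}{n}}\,dW\,DJ,\qquad J_0=I.
 \label{eq:model}
\end{equation}
Here $D=\operatorname{diag}\sigma'(\phi)$, the entries of $W\in\R^{n\times n}$ and $W_0\in\R^n$ are independent Brownian motions, and $\phi(0)\sim\mathcal N(0,q_0I)$.
Throughout, $n\ge3$, $q_0>0$, $\Cw>0$, and $\Cb\ge0$.
The activation is odd and $C^3$ with bounded derivatives, and
\begin{equation}
 \sigma(+\infty)=1,\qquad 0<\sigma'(x)\le Ce^{-c|x|}.
 \label{eq:sigma}
\end{equation}
Our observable is
\[
 \Lambda_T:=\log\bigl(\|J_T\|_F^2/n\bigr).
\]
Let $G$ be the empirical kernel and $\mathcal D_{ab}=G_{aa}+G_{bb}-2G_{ab}$.
Then $e^{\Lambda_T}$ is the amplification of $\mathcal D_{ab}$ for infinitesimally close inputs, averaged over the direction of their difference.
The infinite-width equation $\partial_tK_0=Q(K_0)$ of~\cite{ko} gives $K_{0,aa}\sim(\Cw+\Cb)t$ and $\partial_t\log\mathcal D_{ab}=\Cw\,\E_{z\sim\mathcal N(0,K_{0,aa})}[\sigma'(z)^2]$.
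It therefore predicts that $\Lambda_T$ is asymptotic to
\begin{equation}
 \Gamma_T:=k_0\sqrt{\frac{2(\Cw+\Cb)T}{\pi}},\qquad
 k_0:=\frac1{\bar\theta}\int_\R\sigma'^2,\qquad \bar\theta:=1+\frac{\Cb}{\Cw}.
\end{equation}
Constants $c,C$ may depend on $\sigma,\Cw,\Cb,q_0$.
The symbol $O_p$ denotes a bound up to a tight factor, and ``whp'' means with probability tending to one.

\subsection{Summary of Main Results}

Under these assumptions we prove three results.
\begin{itemize}
\item \textbf{Universal crossover at $T\asymp n^4$} (Theorem~\ref{thm:joint}).
If $n\to\infty$ and $n^\gamma\le T\le Kn^4$ for fixed $\gamma,K>0$, then in probability
\[
 \Lambda_T\sim n^2F(\Gamma_T/n^2).
\]
The function $F$ has no parameters, and $F(x)\sim x$ as $x\to0$. In this range, $\Lambda_T\sim\Gamma_T$ whenever $T=o(n^4)$.

\item \textbf{Failure of the mean-field law beyond $n^4$} (Theorem~\ref{thm:bound}).
Uniformly in $n\ge3$ and $T\ge0$,
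\[
 \Lambda_T=O_p\bigl(n^2\log^2(e+T/n^4)\bigr).
\]
Hence $\Lambda_T/\Gamma_T\to0$ in probability whenever $T/n^4\to\infty$.

\item \textbf{Exact law at fixed width} (Theorem~\ref{thm:fixed}).
For fixed $n\ge3$ and $T\to\infty$, in probability
\[
 \Lambda_T\sim\frac{n(n-1)}{\pi}\,\log T\,\log\log T.
\]
\end{itemize}

Section~\ref{sec:exact} reduces the problem to one scalar equation.
Sections~\ref{sec:joint}--\ref{sec:fixed} prove the three theorems, and Section~\ref{sec:disc} discusses their scope.
Appendix~\ref{sec:tech} states the standard tools (T1)--(T4) and proves one lemma.

\section{Exact Two-Clock Representation}\label{sec:exact}

\subsection{Forward and Tangent Clocks}

Let $g\sim\mathcal N(0,I)$ be independent of the network, and set $v=Jg$. Define
\[
 \theta:=\frac{\Cb}{\Cw}+\frac1n\sum_j\sigma(\phi_j)^2,\qquad
 \tau(t):=q_0+\Cw\int_0^t\theta,\qquad
 a_j:=\frac{\sigma'(\phi_j)^2}{n\theta}.
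\]
From now on ``time'' means $\tau$, and a dot is a $\tau$-derivative.
An \emph{OU process} is a stationary centered Gaussian process with covariance $e^{-|y-y'|/2}$. We call its argument the \emph{level}.

\begin{proposition}[Scalar equation for the tangent norm]\label{prop:exact}
In the time $\tau\ge q_0$, the preactivation is a Brownian motion $X$ in $\R^n$ with $X(\tau)\sim\mathcal N(0,\tau I)$.
There are independent OU processes $U_1,\dots,U_n$ such that
\begin{equation}
 v=e^{r/2}\,U(r),\qquad \dot r=\sum_j a_j\,U_j(r)^2,\qquad r(q_0)=0.
 \label{eq:ode}
\end{equation}
\end{proposition}

\begin{proof}
After the time change, (\ref{eq:model}) reads $dX=d\mathsf W\,\bff$ and $dv=d\mathsf W\,\bp$, where $\mathsf W$ is an $n\times(n+1)$ Brownian matrix and
\[
 \bff=\frac{\bigl(\sigma(X),\sqrt{n\Cb/\Cw}\bigr)}{\sqrt{n\theta}},\qquad
 \bp=\frac{(Dv,0)}{\sqrt{n\theta}}.
\]
Since $|\bff|=1$, the process $X$ is Brownian. It avoids the origin, so $\theta>0$ and $\tau$ maps $[0,\infty)$ onto $[q_0,\infty)$.
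With $R:=1+\int|\bp|^2d\tau$ we have
\begin{equation}
 d\langle v_i,v_j\rangle=\delta_{ij}\,dR,\qquad
 d\langle X_i,v_j\rangle=\delta_{ij}\,\bff\cdot\bp\,d\tau,\qquad |\bff\cdot\bp|\le\dot R^{1/2}.
 \label{eq:brackets}
\end{equation}
By (T1), $v=B(R)$ for a standard Brownian motion $B$ with $B(1)=g$. Put $r=\log R$ and $U(y)=e^{-y/2}B(e^y)$.
\end{proof}

The processes $U$ and $X$ are dependent, because they are driven by the same weights.

Equation~(\ref{eq:ode}) suggests where the scale $n^4$ comes from.
Mean-field theory replaces $U_j^2$ by $1$, so that $r$ advances by one unit in a time of order $\sqrt\tau$.
In that time about
\begin{equation}
 m:=n\tau^{-1/4}
 \label{eq:m}
\end{equation}
distinct neurons visit the unsaturated region near the origin. When $m$ is large, their values $U_j^2$ average out.
When $m$ is small, a single neuron $j$ drives (\ref{eq:ode}) for a long time, and $r$ stalls at the next zero of $U_j$.

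\subsection{Reduction to the Scalar Equation}

\begin{lemma}\label{lem:reduce}
The following hold uniformly in $n\ge3$.
\begin{itemize}
\item[(a)] For any matrix $J\ne0$ independent of $g$, $\log|Jg|^2=\log\|J\|_F^2+O_p(1)$. Moreover $\Lambda_T=r+O_p(\log(2+r))$, where $r=r(\tau(T))$.
\item[(b)] We have $\tau(T)\le q_0+(\Cw+\Cb)T$, and $\tau(T)\sim(\Cw+\Cb)T$ in probability as $T\to\infty$. The inverse clock satisfies $\E\,t(\tau)\le C\tau$.
\item[(c)] Simultaneously for all $t$, $r(\tau(t))\le Ct+O_p(1)$ and $\log\|J_t^{\pm1}\|_F\le Ct+\log n+O_p(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the neurons into groups of three to five.

(a) We have $\E_g|Jg|^2=\|J\|_F^2$ and the Gaussian small-ball bound $\Prob_g(|Jg|^2\le x\|J\|_F^2)\le\sqrt{ex}$. This gives the first claim.
By (T3) and Jensen's inequality over the groups, the suprema of $|U|^2/n$ and $(|U|^2/n)^{-1/4}$ on a unit interval have bounded means.
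A union bound gives $\sup_{y\ge0}|\log(|U(y)|^2/n)|/\log(2+y)=O_p(1)$.

(b) We have $t(\tau)=\int_{q_0}^\tau d\tau'/(\Cw\theta)$ and $\theta\le\bar\theta$.
For a single group, $\E[1/\theta]$ is bounded and tends to $1/\bar\theta$, because $|x|^{-2}$ is locally integrable in dimension at least three. Jensen's inequality extends both facts to all $n$.

(c) It\^o's formula gives $dJ^{-1}=J^{-1}(-\sqrt{\Cw/n}\,dW\,D+\frac{\Cw}{n}D^2dt)$.
Since $D$ is bounded, $e^{-Ct}\|J^{\pm1}\|_F^2$ and $e^{-Ct}(R+|v|^2/n)$ are nonnegative supermartingales.
\end{proof}

\section{Joint Depth--Width Limit}\label{sec:joint}

\subsection{Limiting Particle System}

Start independent Brownian particles from a Poisson process of intensity $\varrho$ on $\R$.
Let $\ell_j(s)$ be the occupation density of particle $j$ at the origin, and give each particle an independent OU process $U_j$. Consider
\begin{equation}
 dy=\sum_jU_j(y)^2\,d\ell_j,\qquad y(0)=0.
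 \label{eq:limit}
\end{equation}
This equation has at most one solution.
In a bounded period only finitely many particles visit the origin, and never two at once, so it reduces piecewise to $dy/d\ell_j=U_j(y)^2$.
By L\'evy's modulus of continuity, $\int dy/U_j(y)^2$ diverges on both sides of every zero of $U_j$, which is Osgood's uniqueness criterion.
Existence follows from the proof of Proposition~\ref{prop:block}. Define
\begin{equation}
 \lambda(\varrho):=\lim_{s\to\infty}\frac{\E\,y(s)}{\varrho s},\qquad
 F(x):=\int_0^x\lambda\Bigl(\frac1{\pi u}\Bigr)du.
\end{equation}

\begin{theorem}[Universal crossover]\label{thm:joint}
The limit $\lambda(\varrho)$ exists, is continuous in $\varrho>0$, and tends to $\lambda(\infty):=1$ as $\varrho\to\infty$.
Fix $\gamma,K>0$. If $n\to\infty$ and $n^\gamma\le T\le Kn^4$, then
\[
 \frac{\Lambda_T}{n^2F(\Gamma_T/n^2)}\longrightarrow1\qquad\text{in probability}.
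\]
\end{theorem}

We may assume $\gamma\le1$. In this section constants may depend on $\gamma$ and $K$, the terminal time $\tau_1$ is a fixed multiple of $T$, and
\[
 \tau_0:=n^{\gamma/4},\qquad A_*:=n^{\gamma/20},\qquad \delta:=n^{-\gamma/100},\qquad b:=\log^2n.
\]
We restart the tangent vector at $\tau_0$, so that $v=J(\tau)J(\tau_0)^{-1}g$.
By Lemma~\ref{lem:reduce}(b,c), the restart changes $\Lambda_T$ by $O_p(\tau_0)=o_p(\Gamma_T)$.

\subsection{Decoupling from the Forward Pass}

Given OU processes $U_j$, define
\[
 d\mu_j:=\frac{\sigma'(X_j)^2}{n\bar\theta}\one_{|X_j|\le b}\,d\tau,\qquad
 V_j^\pm(y):=\Bigl(\delta^{-4}\!\int_{y-\delta^4}^yU_j^2\ \pm\ \delta\Bigr)_+.
\]
For a time interval $I$, let $\Phi_I^\pm(y)$ be the final value of the solution of $dy=\sum_jV_j^\pm(y)\,d\mu_j$ on $I$ with initial value $y$.
The functions $V_j^\pm$ are locally Lipschitz, so these flows preserve order and obey the comparison principle.

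\begin{lemma}[Independent environment]\label{lem:decouple}
There are independent OU processes $U_j$, independent of $X$, and a nondecreasing process $\tilde r$, such that whp for all $\tau\in[\tau_0,\tau_1]$,
\[
 \log(|v|^2/n)=\tilde r(\tau)+O(1),\qquad
 \Phi^-_{[\tau_0,\tau]}(0)\le\tilde r(\tau)\le\Phi^+_{[\tau_0,\tau]}(0).
\]
\end{lemma}

\begin{proof}
Obtain $\bp^\circ$ from $\bp$ by setting the coordinates with $|X_j|>b$ to zero. Put
\[
 \bp^\perp:=\bp^\circ-(\bp^\circ\cdot\bff)\bff,\qquad
 \tilde R:=1+\int_{\tau_0}^\tau|\bp^\perp|^2,\qquad \tilde r:=\log\tilde R.
\]
The coordinates of $\int d\mathsf W\,\bp^\perp$ are orthogonal to each other and to those of $X$.
By (T1), $v=\tilde R^{1/2}U(\tilde r)+v^{\rm err}$, with $U$ independent of $X$ and $v^{\rm err}=\int d\mathsf W(\bp-\bp^\perp)$.

Let $\eta=n^{-\gamma/10}$. A Chernoff bound on each unit time interval shows that whp at most $\eta n$ neurons lie in $[-b,b]$ at any time.
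Stop when this fails or when $\max_j|v_j|\ge\tilde R^{1/2}\log n$. Until then,
\[
 \theta=\bar\theta+O(\eta),\qquad(\bp^\circ\cdot\bff)^2\le C\eta|\bp^\circ|^2,\qquad|\bp-\bp^\circ|^2\le n^{-10}\tilde R.
\]
Hence $\tilde r\le n^5$ and $\langle v_j^{\rm err}\rangle\le C\eta\tilde R$.
Write $v_j^{\rm err}$ as a time-changed Brownian motion and take a union bound over $j$ and over the integer part of $\tilde r$. This gives $|v_j^{\rm err}|\le(\eta\tilde R)^{1/2}\log n$ whp.

On levels up to $n^5$, whp $|U_j|\le\frac12\log n$, $|U|^2/n\in[\frac12,2]$, and each $U_j$ varies by at most $\delta^2\log n$ over distances $\delta^4$.
So whp the process is never stopped.
Finally $d\tilde r=(1+O(\eta))\sum_j(v_j^2/\tilde R)\,d\mu_j$, and each coefficient is within $o(\delta)$ of the average in the definition of $V_j^\pm(\tilde r)$. The comparison principle concludes.
\end{proof}

\subsection{Approximate Additivity}

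For $I\subset[\tau_0,\tau_1]$, call $\E\sum_j\mu_j(I)$ the \emph{mass} of $I$. Its density is $(1+o(1))k_0/\sqrt{2\pi\tau}$, so it is the mean-field increment of $r$.
An interval of mass $A\le A_*$ that starts at $\tau$ has length $|I|\asymp A\sqrt\tau=o(\tau)$. The parameter $m$ of (\ref{eq:m}) is thus almost constant on it, and $m\ge c$.

From any starting point, $\mu_j(I)$ has mean at most $C|I|^{1/2}/n\le C\sqrt A/m$.
Let $V_j$ be i.i.d., independent of $X$, with bounded moments of every order.
If $A\le A_*$ and $m\sqrt A\ge c$, the Kac and Rosenthal inequalities (T2) give
\begin{equation}
 \Bigl\|\sum_j\mu_j(I)V_j-A\,\E V_1\Bigr\|_q\le C_q\,A\,(m\sqrt A)^{-1/2}\qquad(q\ge2).
 \label{eq:cell}
\end{equation}
In particular, by subdivision, $\|\sum_j\mu_j(I)\|_q\le C_qA$ for every mass $A\ge1$.
The event $\Phi_I^\pm(0)>x$ forces $\sum_j\mu_j(I)\sup_{[0,x]}V_j^+\ge x$. Hence for $A\ge1$,
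\begin{equation}
 \Prob(\Phi_I^\pm(0)>x)\le\Bigl(\frac{C_qA\log(2+x)}x\Bigr)^q,\qquad
 \|\Phi_I^\pm(0)\|_q\le C_qA\log(2+A).
 \label{eq:crude}
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
Fix $\kappa,q\ge1$, and let $A\le A_*$ exceed a constant.
Let $I$ have mass at most $A^\kappa$, with $m\le A^\kappa$ on $I$, and let $I_1<\dots<I_k$ be $k\le A^\kappa$ subintervals of mass at most $A$.
For each sign there are variables $D_i^\pm$ which, given $X$, are independent and distributed as $\Phi_{I_i}^\pm(0)$, such that outside an event of probability $CA^{-q}$:
\begin{itemize}
\item[(a)] $\Phi_I^+(0)\le\sum_i(D_i^++\log^2A)$, if the $I_i$ tile $I$;
\item[(b)] $\Phi_I^-(0)\ge\sum_iD_i^-$, if each $I_i$ is preceded in $I$ by a gap of mass $\sqrt A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\log^2A$, $y_0=0$, and $y_i=\Phi^\pm_{I_i}(y_{i-1}+M)$.
The argument for (\ref{eq:crude}) shows that $y_k\le A^{\kappa+2}$, except with probability smaller than any power of $1/A$.

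Given $X$, the $y_i$ are stopping levels for $U$.
The increment $y_i-y_{i-1}-M$ depends only on the values of $U_j$ beyond level $y_{i-1}+M-1$, for $j$ in $S_i:=\{j:\mu_j(I_i)>0\}$.
By the strong Markov property, its law given the past is within total variation distance
\[
 Ce^{-M/2}\sum_{j\in S_i}\bigl(1+|U_j(y_{i-1})|\bigr)
\]
of the law of $\Phi_{I_i}^\pm(0)$ given $X$.
We have $\E|S_i|\le Cm\sqrt A$ and $\E\sup_{[0,A^{\kappa+2}]}|U_j|\le C\log A$, while $e^{-M/2}$ is smaller than any power of $1/A$.
Successive maximal couplings therefore make all the increments equal to the $D_i^\pm$ with the required probability.

In case (a), monotonicity gives $\Phi_I^+(0)\le y_k$.
In case (b), split each gap into $\lceil M\rceil$ windows $I'$ of mass at least $A^{1/3}$.
Since $\E\inf_{[y,y+2]}V_j^-\ge c$, (\ref{eq:cell}) and a union bound give
$\sum_j\mu_j(I')\inf_{[y,y+2]}V_j^->2$
for all windows and all integers $0\le y\le2A^{\kappa+2}$, with the required probability.
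Each window then advances the lower flow by at least one from any such level. Each gap supplies the jump $M$, so $\Phi_I^-(0)\ge y_k$.
\end{proof}

The rescaled density of neurons near the origin at time $\tau$ will be
\begin{equation}
 \varrho(\tau):=\frac{n^2}{k_0\sqrt{2\pi\tau}}=\frac{m^2}{k_0\sqrt{2\pi}}.
 \label{eq:density}
\end{equation}

\begin{proposition}[Local speed]\label{prop:block}
The function $\lambda$ exists and is continuous on $(0,\infty]$.
Uniformly over intervals $I_*$ of mass $A_*$, with left endpoint $\tau$,
\[
 \E\,\Phi_{I_*}^\pm(0)/A_*=\lambda(\varrho(\tau))+o(1).
\]
Uniformly over those with $m^2\ge A_*$, we have $\Phi_{I_*}^\pm(0)/A_*\to1$ in $L^1$.
\end{proposition}

\begin{proof}
Take a sequence of such intervals with $\varrho(\tau)\to\varrho\in(0,\infty]$.
Let $\lambda^+(A)$ be the supremum of $\E\Phi_I^+(0)/A$, and $\lambda^-(A)$ the infimum of $\E\Phi_I^-(0)/A$, over $I\subset I_*$ of mass $A$.
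For $A\ge\max(m,C)$ and $A^2\le A'\le\min(A^4,A_*)$, Lemma~\ref{lem:glue} gives
\begin{equation}
 \lambda^-(A)-CA^{-1/3}\le\lambda^-(A')\le\lambda^+(A')\le\lambda^+(A)+CA^{-1/3}.
 \label{eq:iterate}
\end{equation}
Here (\ref{eq:crude}) controls the gaps, the last incomplete piece, and the exceptional event.
Iterating along $A,A^2,A^4,\dots$ extends (\ref{eq:iterate}) to all $A^2\le A'\le A_*$.

\emph{The case $\varrho=\infty$.} Let $I$ have mass $1\le A\le\min(m^2,A_*)$, and split it into windows of equal mass $h\asymp m^{-1/2}$.
The supremum and infimum of $V_j^\pm$ over $[ih,(i+4)h]$ have mean $1+o(1)$.
By (\ref{eq:cell}), their $\mu_j$-weighted sums equal $(1+o(1))h$ for all windows and all $0\le i\le m^3$, outside an event of probability $O(1/m)$.
Each window then advances either flow by $(1+o(1))h$.
With (\ref{eq:crude}), this gives $\Phi_I^\pm(0)/A\to1$ in $L^1$.
If $A_*\le m^2$ we are done. Otherwise use (\ref{eq:iterate}) with $A=m$ and $A'=A_*$.

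\emph{The case $\varrho<\infty$.} Fix $A$ and take $I\subset I_*$ of mass $A$. Rescale space by $n/k_0$ and time by $(n/k_0)^2$.
The length of $I$ tends to $A/\varrho$, and the initial positions converge to a Poisson process of intensity $\varrho$.
The expected number of neurons that start at rescaled distance more than $x$ and contribute during $I$ tends to zero as $x\to\infty$, uniformly in $n$.
The occupation formula and the continuity of local time give $\mu_j\to\ell_j$.

After a Skorokhod coupling there are thus finitely many contributing neurons, their clocks converge uniformly, and $V_j^\pm\to U_j^2$ locally uniformly.
The solutions are bounded, because $\sup_{[0,y]}U_j^2=O(\log y)$, and hence equicontinuous. Every limit solves (\ref{eq:limit}).
By uniqueness and (\ref{eq:crude}), $\lambda^\pm(A)\to\E\,y(A/\varrho)/A$.
Now (\ref{eq:iterate}) puts every limit point of $\lambda^\pm(A_*)$ within $CA^{-1/3}$ of this number, for every large $A$.
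So $\lambda(\varrho)$ exists and $\lambda^\pm(A_*)\to\lambda(\varrho)$.

Every $\varrho$ is attained for a suitable $K$. Convergence along every sequence implies continuity of the limit, by a diagonal argument, and then uniform convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

Apply Lemma~\ref{lem:glue} to $I=[\tau_0,\tau_1]$ with pieces of mass $A_*$, and put $\Gamma=k_0\sqrt{2\tau_1/\pi}$.
In the variable $u=k_0\sqrt{2\tau/\pi}/n^2$, the mass is asymptotically $n^2du$, and (\ref{eq:density}) reads $\varrho=1/(\pi u)$.
Proposition~\ref{prop:block} therefore gives
\[
 \sum_i\E D_i^\pm=n^2F(\Gamma/n^2)+o(\Gamma).
\]

We next show that the sums concentrate. The pieces with $m^2\ge A_*$ are covered by the $L^1$ statement.
If other pieces exist, then $\Gamma\ge cn^2/A_*$, there are at most $Cn^2$ of them, and their lengths lie between $cn^2$ and $CA_*n^2$.
Given $X$, the variance of their sum has mean $O(\Gamma A_*\log^2n)=o(\Gamma^2)$.

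Resampling $X_1$ changes $\E[D_i^\pm\mid X]$ only for pieces during which the old or new path visits $[-b,b]$.
From any state, the $i$-th subsequent piece has such a visit with probability at most $CA_*i^{-1/2}$.
By (T2), the number of affected pieces has $L^4$ norm at most $CA_*n$.
By (\ref{eq:crude}), $\max_i\E[D_i^\pm\mid X]$ has $L^4$ norm at most $CA_*^2$.
The Efron--Stein inequality bounds the variance of the sum of conditional means by $Cn^3A_*^6=o(\Gamma^2)$.

Thus $\tilde r(\tau_1)=n^2F(\Gamma/n^2)+o_p(\Gamma)$.
On bounded intervals $F$ is Lipschitz and $F(x)\ge cx$.
Take $\tau_1=(1\pm\eta)(\Cw+\Cb)T$, use the monotonicity of $\tilde r$ with Lemmas~\ref{lem:reduce} and~\ref{lem:decouple}, and let $\eta\to0$. \qed

\section{Uniform Bound beyond the Crossover}\label{sec:bound}

We return to the processes $r$ and $U$ of Proposition~\ref{prop:exact}, and write $U_j$ for $U_j(r)$.

\begin{theorem}[Bound at all widths and depths]\label{thm:bound}
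For each $\eta>0$ there is $C_\eta$ such that, for all $n\ge3$ and $T\ge0$,
\[
 \Prob\bigl(|\Lambda_T|>C_\eta\,n^2\log^2(e+T/n^4)\bigr)\le\eta.
\]
Consequently $\Lambda_T/\Gamma_T\to0$ in probability if $T/n^4\to\infty$, and $F(x)\le C\log^2(e+x)$.
\end{theorem}

\subsection{A Lyapunov Function for the Single-Neuron Barrier}

Fix a terminal time $\tau_1\ge n^2$. In this section and the next,
\[
 b:=n+C_0\log\tau_1,
\]
where $C_0$ is so large that the bound in (\ref{eq:sigma}) is at most $\tau_1^{-4}$ for $|x|\ge b-1$.
For a length $w\ge1$, define
\begin{gather*}
 \psi_j:=\frac1{1+X_j^2/w^2},\qquad\Psi:=1+\sum_j\psi_j,\qquad Z:=1+\sum_j\psi_jU_j^2,\\
 \Sigma_j:=\frac1{w^2}+\sum_{k\ne j}\frac1{X_k^2+b^2},\qquad s_j:=(X_j^2+b^2)\Sigma_j.
\end{gather*}
The condition $s_j\le\frac12$ says that neuron $j$ is alone near the origin. It holds for at most one $j$, and it implies $|X_j|\le w$ and $|X_k|\ge\max(b,|X_j|)$ for $k\ne j$.
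We write $d\mathcal X\preceq f\,d\tau$ when the It\^o drift of $\mathcal X$ is at most $f$.

\begin{proposition}\label{prop:lyap}
Suppose $\theta\ge\sigma(1)^2/5$ and $\max_j|U_j|\le\tau_1$. Then
\begin{equation}
 d(r+\log Z)\preceq2\Bigl(\frac1{w^2}+\frac{\Psi\dot r}Z\Bigr)d\tau,\qquad
 \frac{a_jU_j^2}Z\le\frac Cn e^{-c|X_j|}.
 \label{eq:lyap1}
\end{equation}
If also $b\le w\le\sqrt{\tau_1}$, there is a function $\Xi(X,U)$ with $0\le\Xi\le\log(1+|U|^2)+Cn$ such that
\begin{equation}
 d(r+\Xi)\preceq C\mathcal E\,d\tau,\qquad
 \mathcal E:=\frac1{w^2}+\Psi\sum_j\Bigl(\Sigma_j\one_{s_j\le1/2}+\frac{e^{-c|X_j|}}n\one_{s_j\ge1/4}\Bigr).
 \label{eq:lyap2}
\end{equation}
\end{proposition}

\begin{proof}
We have $|\psi_j'|\le\psi_j/w$ and $|\psi_j''|\le2\psi_j/w^2$.
By (\ref{eq:brackets}), the drift of $\psi_jv_j^2$ is at most $2\psi_j\dot R+2\psi_jv_j^2/w^2$.
The drift of $RZ=R+\sum_j\psi_jv_j^2$ is thus at most $2\Psi\dot R+2RZ/w^2$.
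Concavity of the logarithm gives the first part of (\ref{eq:lyap1}), and $U_j^2/Z\le1/\psi_j$ gives the second.

Take a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. Put $\delta=1/\tau_1$ and
\[
 \Theta_j:=\Psi\varphi(s_j)^2,\qquad u_j:=\sqrt{U_j^2+\delta^2},\qquad h(U_j):=\frac{u_j}{1+u_j}.
\]
On $\{s_j\le\frac12\}$, differentiation gives $|\nabla s_j|^2+|\Delta s_j|\le C\Sigma_j$, and therefore
$|\Delta\Theta_j|+|\nabla\Theta_j|^2/\Theta_j\le C\Psi\Sigma_j$.
Dropping the index, we also have
\[
 \tfrac12h''-\tfrac12Uh'
 =-\frac{U^2}{u^2}\Bigl[\frac1{(1+u)^3}+\frac u{2(1+u)^2}\Bigr]+\frac{\delta^2}{2u^3(1+u)^2},
 \qquad h'^2\le\frac{U^2}{u^2(1+u)}.
\]
The bracket is at least $\frac7{16}(1+u)^{-1}$.
The cross variation of $\Theta_j$ and $h(U_j)$ has rate at most $\frac18\Theta_jh'^2\dot r+2|\nabla\Theta_j|^2/\Theta_j$.
Using $U^2/u^2=1-\delta^2/u^2$, we obtain
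\[
 d\bigl(\Theta_jh(U_j)\bigr)\preceq
 \Bigl(-\frac{\Theta_j\dot r}{4(1+u_j)}+\frac{\Theta_j\delta^2\dot r}{u_j^3}+C\Psi\Sigma_j\one_{s_j\le1/2}\Bigr)d\tau.
\]
On $\{s_j\le\frac12\}$ all other neurons are saturated, so $\dot r\le Cu_j^2$.
The middle term is then at most $C\Psi\delta\le C\Psi\Sigma_j$.
On the same set, $Z\ge1+U_j^2/2\ge(1+u_j)/4$.

Set $\Xi:=\log Z+32\sum_j\Theta_jh(U_j)$.
The negative terms cancel the fraction $\sum_j\varphi(s_j)^2$ of $2\Psi\dot r/Z$.
What remains of that term is at most $2\Psi\sum_j(1-\varphi(s_j)^2)a_jU_j^2/Z$, which is bounded by (\ref{eq:lyap1}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

Put $\mathsf L=\log(e+\tau_1/n^4)$. By Lemma~\ref{lem:reduce}, it suffices to prove
\begin{equation}
 r(\tau_1)=O_p(n^2\mathsf L^2).
 \label{eq:rbound}
\end{equation}
Let $\tau_0=Kn^2$ with $K$ large. Lemma~\ref{lem:reduce}(b,c) gives $r(\tau)=O_p(\tau)$, which handles the times up to $\tau_0$.

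After $\tau_0$, stop when a hypothesis of Proposition~\ref{prop:lyap} fails.
A fixed triple of neurons enters $[-1,1]^3$ after $\tau_0$ with probability at most $C/\sqrt{\tau_0}$.
A union bound over $\lfloor n/3\rfloor\ge n/5$ disjoint triples shows that the condition on $\theta$ fails with probability at most $C/\sqrt K$.
Since $r(\tau_1)=O_p(\tau_1)$, (T3) shows that the condition on $U$ also fails with small probability for large $K$.

We estimate the expected increment of the stopped process on dyadic intervals $[\tau_*,2\tau_*]$.
The $X_j$ are independent, with densities at most $\tau_*^{-1/2}$.

If $\tau_*\le n^2b^2$, take $w=\tau_*^{1/4}$.
Then (\ref{eq:lyap1}) bounds the expected increment by $C(\log\tau_1+\sqrt{\tau_*}+n\tau_*^{1/4})$.
These bounds sum to at most $C(\log^2\tau_1+nb)$.

If $\tau_*>n^2b^2$, take $w=\sqrt{\tau_*}/n\ge b$.
The conditional mean of $\Psi$ given any two coordinates is bounded. Moreover,
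\[
 \Sigma_j\one_{s_j\le1/2}\le\one_{|X_j|\le w}\Bigl(\frac1{w^2}+\sum_{k\ne j}\frac2{X_j^2+X_k^2+b^2}\Bigr),\qquad
 \one_{s_j\ge1/4}\le4s_j.
\]
Integrating gives
\[
 \E\,\mathcal E\le\frac{Cn^2}{\tau_*}\log\Bigl(e+\frac wb\Bigr)+\frac{Cb^2}{\sqrt{\tau_*}}\Bigl(\frac1{w^2}+\frac n{b\sqrt{\tau_*}}\Bigr)
 \le\frac{C(n^2\mathsf L+nb)}{\tau_*}.
\]
There are at most $C\mathsf L$ such intervals, and $\Xi\le Cb$.
By (\ref{eq:lyap2}) their total contribution is at most $C\mathsf L(n^2\mathsf L+nb)$.
Since $\log\tau_1\le Cb\le Cn\mathsf L$, Markov's inequality gives (\ref{eq:rbound}).
The bound on $F$ follows by comparison with Theorem~\ref{thm:joint}. \qed

\section{Exact Growth Law at Fixed Width}\label{sec:fixed}

\begin{theorem}[Fixed-width law]\label{thm:fixed}
For every fixed $n\ge3$, as $T\to\infty$,
\[
 \frac{\Lambda_T}{\log T\,\log\log T}\longrightarrow\frac{n(n-1)}\pi\qquad\text{in probability}.
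\]
\end{theorem}

The growth comes from periods in which two neurons are close to the origin together, and each in turn carries $r$ past the barrier set by the other.
We count these periods and show that the gain in each has a Cauchy tail.
In this section constants may depend on $n$. Put
\[
 H:=\log\tau_1,\qquad\tau_0:=e^{\sqrt H}.
\]
By Lemma~\ref{lem:reduce}, it suffices to show $r(\tau_1)\sim\pi^{-1}n(n-1)H\log H$ in probability.
By (\ref{eq:rbound}), $r(\tau_0)=O_p(H)$, and $r(\tau_1)\le H^3$ whp.

\subsection{Two-Neuron Encounters}

Write $z_{jk}=(X_j,X_k)$ and $U_{jk}=(U_j,U_k)$, and let $d_3$ be the third smallest of the $|X_j|$.
By (T3), whp on times $[\tau_0,\tau_1]$ and levels $[0,H^3]$,
\begin{equation}
 d_3\ge\frac{\sqrt\tau}{H^2},\qquad|X|\le\sqrt\tau\log H,\qquad
 H^{-4}\le|U|\le\log H,\qquad|U_{jk}|\ge e^{-H^4}.
 \label{eq:good}
\end{equation}
Also whp, $U$ varies by at most $H^{-5}$ over level distances $H^{-11}$, and each $|U_{jk}|$ exceeds $1/\log H$ somewhere between any two consecutive integer levels.

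An \emph{encounter} of the pair $\{j,k\}$ starts when $|z_{jk}|$ falls to $d_3/\log^2H$. It ends when $|z_{jk}|$ has been multiplied by $e$.
With $d_3$ evaluated at the start, the following hold with conditional probability $1-O(e^{-c\log^2H})$: the encounter lasts at most $e^2d_3^2/\log^2H$, and no other coordinate moves by $d_3/2$ during it.
We stop all processes when one of these conditions or (\ref{eq:good}) fails, or after $H^2$ encounters.

Before this stopping time, encounters do not overlap, and each pair satisfies $|z_{jk}|\ge d_3/\log^2H$ outside its own encounters.
Whp neither $\tau_0$ nor $\tau_1$ lies in an encounter, because that requires $|z_{jk}|\le e\sqrt\tau/\log H$.

\begin{lemma}\label{lem:count}
The number $N$ of encounters satisfies $N\sim n(n-1)H/4$ in probability, and $\E N\le CH$.
The total increase of $r$ outside encounters is $O_p(H\log\log H)$.
\end{lemma}

\begin{proof}
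We have $d_3\ge\min_{l\ne j,k}|X_l|$, and this minimum is independent of $z_{jk}$. Hence
\begin{equation}
 \E\int_{\tau_0}^{\tau_1}\frac{\one\{|z_{jk}|\ge d_3/\log^2H\}}{|z_{jk}|^2}\,d\tau\le CH\log\log H.
 \label{eq:outside}
\end{equation}
Each $\log|z_{jk}|$ is a local martingale, and it gains exactly one in each encounter of $\{j,k\}$.
For times $\tau<\tau'$ outside encounters, this gives
\begin{equation}
 \#\{\text{encounters in }[\tau,\tau']\}=\sum_{j<k}\log\frac{|z_{jk}(\tau')|}{|z_{jk}(\tau)|}-\bigl(\cM_0(\tau')-\cM_0(\tau)\bigr).
 \label{eq:count}
\end{equation}
Here $\cM_0$ sums the increments of each $\log|z_{jk}|$ outside its own encounters, so $\E\langle\cM_0\rangle\le CH\log\log H$ by (\ref{eq:outside}).
Outside encounters, $\log|z_{jk}|=\frac12\log\tau+O(\log H)$.
This proves the claims on $N$, and shows that whp the processes are never stopped.

Now apply (\ref{eq:lyap2}) with $w=\sqrt{\tau_*}/n$ on each dyadic interval.
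Outside encounters all $|z_{jk}|\ge\sqrt\tau/H^3$, so $s_j\ge\frac14$ forces $|X_j|\ge c\sqrt\tau/H^3$.
Thus $\mathcal E\le C/\tau+C\sum_{j<k}|z_{jk}|^{-2}$ there, and (\ref{eq:outside}) bounds its integral.
There are at most $N+CH$ boundary terms, and each is bounded by $\Xi\le C\log\log H$.
\end{proof}

During an encounter of $\{j,k\}$, write
\[
 z:=z_{jk},\qquad\xi:=\log|z|,\qquad Y:=\log|(v_j,v_k)|,\qquad
 d\cC:=\frac{d\tau}{|z|^2},\qquad d\cC':=\frac{dR}{v_j^2+v_k^2}.
\]
Both $z$ and $(v_j,v_k)$ are time-changed planar Brownian motions. So $\xi$ and $Y$ are local martingales, with brackets $\cC$ and $\cC'$.

For the $i$-th encounter, let $S_i$ be the maximum of $Y$ minus its initial value, and let $\chi_i$ be the initial value of $-\log|U_{jk}|$.
Since $r=2Y-2\log|U_{jk}|$, the increase $\Delta r_i$ of $r$ satisfies whp
\begin{equation}
 2(S_i-\chi_i)-C\log\log H\ \le\ \Delta r_i\ \le\ 2S_i+C\log\log H.
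 \label{eq:gain}
\end{equation}
For the lower bound, evaluate $r$ where $Y$ is maximal.
For the upper bound we may assume $\Delta r_i\ge2$. Evaluate $Y$ at a level within two of the final one at which $|U_{jk}|\ge1/\log H$.

\subsection{Synchronization of the Two Clocks}

While only neuron $k$ is unsaturated, $(v_j,v_k)$ moves until $v_k$ is almost zero.
It therefore makes one quarter-turn for each quarter-turn of $z$.
The clocks $\cC$ and $\cC'$ are also the brackets of the two angles, so they should run at the same rate.
The next lemma, proved in Appendix~\ref{sec:sync}, makes this precise.
The \emph{strips} are the sets $\{|X_j|\le b\}$ and $\{|X_k|\le b\}$.

\begin{lemma}[Clock synchronization]\label{lem:sync}
Let $4b\le\rho\le H^{20}$. Let $\cI$ be a union of $\nu$ disjoint intervals, bounded by stopping times and contained in encounters, on which $|z|\ge\rho$.
Put $\cQ=1+\E[\nu+\cC(\cI)+\cC'(\cI)]$. Then on $\cI$,
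\[
 d\cC'-d\cC=-d\omega+d\cM+d\cR,
\]
where $|\omega|\le C$, $\cM$ is a martingale with $d\langle\cM\rangle\le C(d\cC+d\cC')$, and
\[
 \E\int_\cI|d\cR|\le C\sqrt{b/\rho}\;\cQ,\qquad
 \E\int_\cI\one_{\rm strips}\,d\cC\le C\,(b/\rho)\,\cQ.
\]
\end{lemma}

By (\ref{eq:good}), the other neurons are saturated during an encounter, and
\begin{equation}
 \dot\cC'=a_j\cos^2\beta+a_k\sin^2\beta+O(\tau_1^{-8}),\qquad\beta:=\arctan|v_k/v_j|.
 \label{eq:Cprime}
\end{equation}
We first deduce that
\begin{equation}
 \E\,\cC'(\text{all encounters})\le CH^2.
 \label{eq:total}
\end{equation}
Take $\rho=K_1b$ with $K_1$ a large constant.
Let each interval run from the start of an encounter, or from a return to $|z|=2\rho$, until $|z|=\rho$ or the encounter ends.
Lemma~\ref{lem:count} and Doob's upcrossing inequality for $\log(|z|\vee\rho)$ give $\E\nu\le CH$. Direct integration gives $\E\,\cC(\cI)\le CH^2$.
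Since $\E\,\cC'(\cI)$ is finite by (\ref{eq:Cprime}), the error term in Lemma~\ref{lem:sync} can be absorbed, and $\E\,\cC'(\cI)\le CH^2$.
By (\ref{eq:Cprime}), the set $\{|z|\le2\rho\}$ contributes at most $C\int\rho\,d\tau/\tau\le CH^2$. This proves (\ref{eq:total}).

Next take $\rho=H^{20}$. Call an encounter \emph{deep} if $|z|$ reaches $\rho$, and truncate it at that moment.
Let $\cC_i$, $\cC_i'$, and $S_i^\circ$ be the two clocks and the maximum for the truncated encounter.

\begin{lemma}[Cauchy gains]\label{lem:cauchy}
Fix $\eta\in(0,\frac12)$. Whp, for all encounters,
\[
 S_i^\circ\le(1+\eta)^{3/2}\mathcal Z_i^++\Delta_i,\qquad
 S_i\ge(1-\eta)^{3/2}\mathcal Z_i^--\Delta_i\quad\text{if encounter $i$ is not deep}.
\]
Here $\Delta_i\ge0$ and $\E\Delta_i\le C_\eta\sqrt{\log H}$.
For each sign, the $\mathcal Z_i^\pm$ are i.i.d.\ absolute values of standard Cauchy variables. Each is independent of the earlier ones together with the past at the start of encounter $i$.
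\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sync} to the truncated encounters. By (\ref{eq:total}), $\cQ\le CH^2$, so both error terms tend to zero.
The bound $\Prob(\sup(\pm\cM-\epsilon\langle\cM\rangle)>x)\le e^{-2\epsilon x}$ and a union bound give, whp for all $i$,
\begin{equation}
 |\cC_i'-\cC_i|\le\eta\,\cC_i+C_\eta\log H.
 \label{eq:equal}
\end{equation}

Replace $\xi$ by $\int(1-\one_{\rm strips})\,d\xi$ and $Y$ by $\int\one_{\rm strips}\,dY$.
By Lemma~\ref{lem:sync} and (\ref{eq:Cprime}), the discarded parts have total expected bracket $o(1)$. Whp all paths and clocks change by $o(1)$.
The new martingales are orthogonal, so (T1) represents them in encounter $i$ by independent Brownian motions $B_i$ and $B_i'$, independent of the past.

Let $\mathsf T_i(x)$ be the hitting time of $x$ by $B_i$.
An encounter ends when $\xi$ has gained one. Hence $\cC_i\le\mathsf T_i(1+\eta)+o(1)$, and $\cC_i\ge\mathsf T_i(1-\eta)$ unless the encounter is deep.
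By (T4), the maximum of $B_i'$ up to time $(1\pm\eta)\mathsf T_i(1\pm\eta)$ has the form $(1\pm\eta)^{3/2}\mathcal Z_i^\pm$.
Shifting this horizon by $C_\eta\log H$, as (\ref{eq:equal}) requires, changes the maximum by an amount with mean $O(\sqrt{\log H})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Upper bound.}
Consider a deep encounter that starts at a time with $\log\tau\in[s,2s]$, where $s\ge\sqrt H$.
By (\ref{eq:good}), it contains a downcrossing of $[s/6,s/3]$ by $\log|z_{jk}|$, completed before this process first exceeds $2s$ after $\tau_0$.
A time-changed Brownian motion makes $O(1)$ such downcrossings on average.
Summing over dyadic $s$ shows that there are $O_p(\log H)$ deep encounters.

Doob's inequality and (\ref{eq:total}) give $\sum_i(S_i-S_i^\circ)^2=O_p(H^2)$. Only deep encounters contribute, so
$\sum_i(S_i-S_i^\circ)=O_p(H\sqrt{\log H})$ by Cauchy--Schwarz.
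Lemmas~\ref{lem:count} and~\ref{lem:cauchy}, (\ref{eq:gain}), and (T4) now give
\begin{equation}
 r(\tau_1)\le\bigl((1+\eta)^{3/2}+o_p(1)\bigr)\cdot2\cdot\frac2\pi\cdot\frac{n(n-1)}4\,H\log H.
 \label{eq:upper}
\end{equation}

\paragraph{Encounters with a small initial tangent.}
Call encounter $i$ \emph{bad} if $\chi_i>H^\eta$. We show that only $o_p(H)$ encounters are bad.

Call $[\tau,\tau e^{2\log^2H}]\subset[\tau_0,\tau_1]$ a window.
Whp every neuron has $\int a_j\,d\tau\ge1$ in every window.
Indeed, each window contains one of at most $H$ fixed intervals $[\tau',\tau'e^{\log^2H}]$.
A Brownian coordinate misses the origin in the first half of such an interval with probability $O(e^{-\frac12\log^2H})$.
After a hit, its occupation time of $[-1,1]$ stays below a given constant with probability $O(\tau_0^{-1/4})$.

It follows that $r$ advances by at least $H^{-11}$ in every window.
Otherwise, by (\ref{eq:good}) and the continuity bound on $U$, some $|U_j|$ would stay above $cH^{-4}$ throughout, and (\ref{eq:ode}) would give an advance of $cH^{-8}$.

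By (\ref{eq:upper}), $r(\tau_1)\le H\log^2H$ whp. Divide this range of levels into cells of length $H^{-11}$.
By (T3), only $O_p(H^{1-\eta}\log^2H)$ cells contain a level at which some $|U_{jk}|\le e^{-H^\eta}$.

Group the encounters as follows. A group opens at the first bad encounter not yet grouped, and contains all encounters that start within one window length of it.
Distinct groups open in distinct cells, so there are $O_p(H^{1-\eta}\log^2H)$ groups.
Apply (\ref{eq:count}) from the opening of each group to the end of its window, extended to finish any encounter in progress.
The logarithms contribute $O(\log^2H)$ per group.
These intervals are bounded by stopping times, so the martingale terms sum to $O_p(\sqrt{H\log\log H})$.
The groups therefore contain $o_p(H)$ encounters.

\paragraph{Lower bound.}
Put
\[
 \mathcal Y_i:=\bigl(\min\{(1-\eta)^{3/2}\mathcal Z_i^-,\,H^{1-\eta}\}-2H^\eta\bigr)_+.
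\]
These variables have variance $O(H^{1-\eta})$ and mean asymptotic to $(1-\eta)^{3/2}(1-2\eta)\frac2\pi\log H$.
If encounter $i$ is neither bad nor deep, then (\ref{eq:gain}), Lemma~\ref{lem:cauchy}, and $\Delta r_i\ge0$ give $\Delta r_i\ge2(\mathcal Y_i-\Delta_i)$.

Whether an encounter is bad is known at its start.
So the sum of $\mathcal Y_i-\E\mathcal Y_i$ over the encounters that are not bad is a martingale, with variance $O(H^{2-\eta})$.
Removing the deep encounters costs $O_p(H^{1-\eta}\log H)$. Therefore
\[
 r(\tau_1)\ge\bigl((1-\eta)^{3/2}(1-2\eta)-o_p(1)\bigr)\frac{n(n-1)}\pi H\log H.
\]
Let $\eta\to0$ here and in (\ref{eq:upper}). \qed

\section{Discussion}\label{sec:disc}

Table~\ref{tab:regimes} collects the results.

\begin{table}[htbp]
\centering
\caption{Growth of $\Lambda_T$, in probability, for the model (\ref{eq:model})--(\ref{eq:sigma})}
\label{tab:regimes}
\medskip
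\begin{tabular}{lll}
\hline
Regime & Behavior of $\Lambda_T$ & Theorem\\
\hline
$n\to\infty$, $n^\gamma\le T\ll n^4$ & $\sim\Gamma_T$, the mean-field value & \ref{thm:joint}\\
$n\to\infty$, $T\asymp n^4$ & $\sim n^2F(\Gamma_T/n^2)$ & \ref{thm:joint}\\
$n\ge3$, any $T$ & $O_p(n^2\log^2(e+T/n^4))$ & \ref{thm:bound}\\
$n\ge3$ fixed, $T\to\infty$ & $\sim\pi^{-1}n(n-1)\log T\log\log T$ & \ref{thm:fixed}\\
\hline
\end{tabular}
\end{table}

\paragraph{Role of the residual stream.}
The parameter that controls the growth rate is $T^{1/4}/n$. It is the inverse of the number of neurons that become unsaturated while the tangent vector renews itself once.
The crossover cannot be seen in the kernel of a single input.
By Proposition~\ref{prop:exact} and Lemma~\ref{lem:reduce}(b), $G_{aa}=|X(\tau(T))|^2/n$ is asymptotic to its mean-field value however $n$ and $T$ tend to infinity.

\paragraph{Machine-learning significance.}
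The results justify the mean-field exponent of gradient growth far beyond $T\asymp n$, with no assumption that the forward and tangent passes are independent.
They also show that the stretched exponential is a transient at every fixed width $n\ge3$.
It ends once the Jacobian norm reaches $e^{\Theta(n^2)}$, so the later regimes can be observed only in very narrow networks.

\paragraph{Scope and earlier work.}
We take $\varepsilon\to0$ and the input separation to zero before taking $T$ large.
The theorems describe the logarithm of the Jacobian norm in a typical network. They do not describe its ensemble mean, and they do not bound the remainder of the $1/n$ kernel expansion in~\cite{ko}.
They also do not cover the blocks of~\cite{ys}, where a fresh weight matrix precedes the activation.

Viewing the forward pass as a time-changed Brownian motion appears as a heuristic in~\cite{lnr1} and is implicit in the SDE of~\cite{hayou}.
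SDEs for a ResNet Jacobian and its inverse were derived, for a different block, in~\cite{pf}.
The Cauchy law and the polar decomposition in Section~\ref{sec:fixed} go back to Spitzer~\cite{spitzer}.
The erasure of one tangent coordinate at each visit to a hyperplane resembles the products of projections that describe derivatives of reflected Brownian flows~\cite{burdzy}.

\paragraph{Future work.}
Theorem~\ref{thm:fixed} suggests that $F(x)\sim\frac2\pi\log x\log\log x$ as $x\to\infty$. We have not proved this, because Section~\ref{sec:fixed} is not uniform in $n$.
The case of a fixed residual step and the behavior of the other singular values are also open.

\section{Conclusion}

For the continuous-depth pre-activation ResNet with a $\tanh$-like activation, the Jacobian norm obeys a scalar equation in a random environment.
This equation identifies $T\asymp n^4$ as the coupled scaling at which the mean-field exponent fails, and it yields a universal limit on that scale.
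At fixed width and much larger depth, growth is sustained by encounters of two neurons, and the stretched exponential is replaced by $\|J_T\|_F^2=T^{(n(n-1)/\pi+o_p(1))\log\log T}$.

\appendix
\section{Technical Results}\label{sec:tech}

\subsection{Standard tools}

\begin{itemize}
\item[(T1)] \emph{Knight's theorem}~\cite[Ch.~V]{ry}. Continuous local martingales $M_1,\dots,M_k$ that start at zero and have zero mutual brackets satisfy $M_i=B_i(\langle M_i\rangle)$, possibly on an enlarged space. The $B_i$ are independent Brownian motions, independent of the initial $\sigma$-field.

\item[(T2)] \emph{Moment inequalities}~\cite{dm,blm}.
Let $\mathcal A$ be the total increase of an adapted increasing process.
Suppose that at every stopping time the remaining increase, including any current jump, has conditional mean at most $a$.
Then $\E\mathcal A^q\le q!\,a^{q-1}\E\mathcal A$ for integers $q\ge1$ (Kac's bound).
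For independent centered $\xi_j$ and $q\ge2$, $\E|\sum\xi_j|^q\le C_q[(\sum\E\xi_j^2)^{q/2}+\sum\E|\xi_j|^q]$ (Rosenthal).
For a function $f$ of independent variables, $\operatorname{Var}f\le\frac12\sum_j\E(f-f^{(j)})^2$, where $f^{(j)}$ has variable $j$ resampled (Efron--Stein).

\item[(T3)] \emph{Brownian estimates}~\cite{mp}. We state them for independent OU coordinates, which include $X_j(\tau)/\sqrt\tau$ as functions of $\log\tau$.
On a unit interval, the absolute value of one coordinate exceeds $x$ with probability at most $Ce^{-cx^2}$, and stays below $x$ with probability at most $Ce^{-c/x^2}$.
Three coordinates are simultaneously in $[-x,x]$ somewhere in a unit interval with probability at most $Cx$.
For two coordinates and an interval of length $h$ with $2x^2\le h\le1$, the corresponding probability is at most $Ch/\log(h/x^2)$.

\item[(T4)] \emph{Cauchy variables}~\cite{spitzer,feller}. The maximum of a Brownian motion, up to the time at which an independent one hits $1$, is distributed as the absolute value of a standard Cauchy variable.
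The sum of $N$ independent copies is asymptotic to $\frac2\pi N\log N$ in probability.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:sync}}\label{sec:sync}

The angle $\beta\in[0,\pi/2]$ of (\ref{eq:Cprime}) is a reflected Brownian motion in the clock $\cC'$:
\[
 d\beta=dM^\beta+dL^0-dL^1,\qquad\langle M^\beta\rangle=\cC'.
\]
Here $L^0$ and $L^1$ increase only at $\beta=0$ and $\beta=\pi/2$, respectively. We smooth the corresponding angle of $z$ by setting
\[
 \mathsf a(x):=\frac{\int|x-y|\,\sigma'(y)^2dy}{\int\sigma'^2},\qquad
 \alpha:=\arctan\frac{\mathsf a(X_k)}{\mathsf a(X_j)}.
\]
Then $\mathsf a''$ is a positive multiple of $\sigma'^2$, and $|\nabla\alpha|\le C/|z|$.
Outside the strips, $\Delta\alpha$, $|\nabla\alpha|^2-|z|^{-2}$, and $\dot\cC'$ are all $O(\tau_1^{-8})$.
In the strip $|X_k|\le b$,
\begin{equation}
 \alpha\le\min\Bigl(\frac\pi8,\frac{Cb}\rho\Bigr),\qquad
 c\,\frac{\sigma'(X_k)^2}{|z|}-\frac C{|z|^2}\le\Delta\alpha\le C\,\frac{\sigma'(X_k)^2}{|z|}+\frac C{|z|^2}.
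 \label{eq:strip}
\end{equation}
The other strip is symmetric under $j\leftrightarrow k$, $\alpha\mapsto\frac\pi2-\alpha$, $\beta\mapsto\frac\pi2-\beta$.

It\^o's formula for $(\alpha-\pi/4)^2$ and for $(\beta-\pi/4)^2$ gives
\begin{equation}
 \E\int_\cI\frac{\sigma'(X_j)^2+\sigma'(X_k)^2}{|z|}\,d\tau\le C\cQ,\qquad
 \E\,(L^0+L^1)(\cI)\le C\cQ.
 \label{eq:loc}
\end{equation}
The angle $\arg z$ is Brownian in the clock $\cC$, and in the strips it is within $2b/\rho$ of a multiple of $\pi/2$.
Apply It\^o's formula to the periodic function whose second derivative is the centered indicator of that set. This gives
$\E\int_\cI\one_{\rm strips}\,d\cC\le C(b/\rho)\cQ$.

Now put $\omega:=\alpha^2-\beta^2-2\alpha\beta+\pi\beta$. It\^o's formula gives the stated decomposition, with the stated bound on $\langle\cM\rangle$ and with
\[
 d\cR=\bigl(|\nabla\alpha|^2d\tau-d\cC\bigr)-2\,d\langle\alpha,\beta\rangle+(\alpha-\beta)\Delta\alpha\,d\tau+(\pi-2\alpha)\,dL^0+2\alpha\,dL^1.
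\]
Outside the strips, the first three terms contribute $O(\tau_1^{-3})$ in total.
Inside the strips, the first is bounded by $C\,d\cC$. The second is bounded by $C(\dot\cC\dot\cC')^{1/2}d\tau$, whose expected integral is at most $C\sqrt{b/\rho}\,\cQ$ by Cauchy--Schwarz.

For the third term in the strip $|X_k|\le b$, use $\beta\le\rho^{-1/2}+\rho^{1/2}\beta^2$ and $\beta^2\sigma'(X_k)^2\le C\dot\cC'$. With (\ref{eq:strip}) these give
\[
 |(\alpha-\beta)\Delta\alpha|\le C\sqrt{\frac b\rho}\,\frac{\sigma'(X_k)^2}{|z|}+\frac{C\dot\cC'}{\sqrt\rho}+C\dot\cC.
\]
By (\ref{eq:loc}) and the bound on the strips, the expected integral is again at most $C\sqrt{b/\rho}\,\cQ$.

It remains to treat $L^0$, since $L^1$ is symmetric.
On $\{|X_j|\le b\}$ its coefficient is at most $Cb/\rho$, and (\ref{eq:loc}) applies.
For the complement, take a smooth cutoff $\varphi(X_j)\in[0,1]$ that is one for $|X_j|\ge b$ and zero for $|X_j|\le b-1$, and put $\delta=\tau_1^{-4}$.
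On the support of $\varphi$, (\ref{eq:Cprime}) gives $\dot\cC'\le C(\beta^2+\delta^2)$. Hence, up to a martingale,
\[
 d\bigl(\varphi\,\delta e^{-\beta/\delta}\bigr)=-\varphi\,dL^0+O(\delta)\,(d\tau+dL^1).
\]
It follows that $\E\int_\cI\varphi\,dL^0\le C\delta(\tau_1+\cQ)\le C\sqrt{b/\rho}\,\cQ$. \qed

\end{document}
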